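\documentclass{amsart}
\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\sgn}{sgn}
\title[A Polynomial Depth Hierarchy at Unlimited Width]{A Polynomial Depth Hierarchy for Spectrally Bounded Neural Networks with Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study ReLU networks of unlimited width on $n$ Gaussian inputs, with cost measured by the product of the spectral norms of the layers. For every fixed $k$ we give a network with $k+1$ hidden layers, linear width and constant cost whose approximation to constant accuracy with $k$ hidden layers costs $n^{1/12-o(1)}$. The gap remains polynomial for all $k\le c\log n$. We then show that neither the polynomial order nor the logarithmic range can be improved: two hidden layers approximate every $1$-Lipschitz function at cost $n^{1/4+o(1)}$, and $O(\delta^{-1}\log n)$ layers do so at cost $O(n^\delta)$.
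\end{abstract}

\maketitle

\section{Introduction}

Networks with one hidden layer were shown in \cite{eldan,daniely} to need exponentially more neurons than networks with two on certain high-dimensional functions; see \cite{bortolotto} for Gaussian inputs. When the width is unlimited, the relevant resource is instead the norm of the weights, and \cite{parkinson} carried the separation over to this setting. Throughout, \emph{depth} means the number of hidden layers.

\begin{theorem}[Norm separation of depths one and two, \cite{parkinson}]\label{thm:prior}
There are functions on $\mathbb S^{n-1}\times\mathbb S^{n-1}$ which ReLU networks of depth two approximate uniformly within $\epsilon$ with sum of squared parameters $\mathrm{poly}(n)/\epsilon$, while depth one needs sum of squared parameters $2^{\Omega(n\log n)}$, at any width, to reach a certain constant accuracy in $L^2$.
\end{theorem}

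Theorem \ref{thm:prior} leaves open whether each further layer also helps. In terms of width, \cite{telgarsky} separated constant from growing depth, and \cite{safran} recently proved an exponential hierarchy across all adjacent depths. For Lipschitz targets and Gaussian inputs, however, a superpolynomial width separation between larger constant depths would resolve open problems on threshold circuits \cite{vardishamir}. Under constraints on the weights, \cite{ren} separated constant from logarithmic depth on the hypercube for sufficiently regular activations; see also \cite{normsep} on norm-constrained ReLU networks. To our knowledge, no polynomial separation between two constant depths of at least two was known for unlimited width and Gaussian inputs.

Here we settle this question for the product of spectral norms, the quantity which is controlled by spectral normalization \cite{miyato} and which is the leading factor in margin bounds \cite{bartlett}. With $\sigma(t)=\max\{t,0\}$, a network of depth $k$ and its \emph{cost} are
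\begin{equation}\label{eq:net}
h_1=W_1x+b_1,\qquad h_{r+1}=W_{r+1}\sigma(h_r)+b_{r+1},\qquad F=h_{k+1}\in\R,\qquad B(F)=\prod_{r=1}^{k+1}\|W_r\|.
\end{equation}
Widths and biases are unrestricted. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean, Frobenius or Hilbert norm, and $\Lt{X}=(\E|X|^2)^{1/2}$. The input $x$ is always standard Gaussian in $\R^n$.

Our target alternates sign changes with a fixed rotation. Let $m\ge2$ be a power of two and let $H$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. The input consists of $m\times m$ matrices, $x=(Y,Z_1,\dots,Z_{k+1})$, so that $n=(k+2)m^2$. With $S_j=\sgn Z_j$ and $\circ$ the entrywise product, set
\begin{equation}\label{eq:target}
Y_0=Y,\qquad Y_j=\big(H(S_j\circ Y_{j-1})\big)^{\top}\quad(1\le j\le k),\qquad g(x)=m^{-1/2}\langle S_{k+1}e_1,Y_ke_1\rangle .
\end{equation}
Given the $Z_j$, this is a linear form in $Y$ of norm one, so $g(x)$ is standard normal. Our main result is that $k+1$ layers compute $g$ cheaply, whereas $k$ layers of small cost do not even correlate with it.

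\begin{theorem}[Polynomial separation of adjacent depths]\label{thm:main}
Let $k\ge1$ and let $g$ be as in \eqref{eq:target}.
\begin{enumerate}
\item[(i)] For $\epsilon\in(0,1)$ and $L=2(k+1)^2\epsilon^{-2}$, there is an $L$-Lipschitz network $f$ of depth $k+1$, width at most $2n$ and cost at most $2^{k+1}L$ with $\Lt{f-g}\le\epsilon$.
\item[(ii)] For every $\gamma\in(0,1/12)$ there is $C=C(\gamma)$ such that every network $F$ of depth $k$ and any width satisfies
\[
|\E[F(x)g(x)]|\le C^k\,n^{-\gamma}\,B(F).
\]
\end{enumerate}
In particular, if $f$ is the network of (i) for $\epsilon=1/4$, then every $F$ of depth $k$ with $\Lt{F-f}\le1/2$ has $B(F)\ge n^\gamma/(4C^k)$.
\end{theorem}

The exponent $\gamma$ does not depend on $k$, so the ratio of the two costs is a fixed power of $n$ for all $k\le c\log n$, where $c>0$ is an absolute constant. The lower bound extends to the usual smooth activations, see Remark \ref{rem:act}. The target resembles the Forrelation polynomials of \cite{aaronson}, which were used in \cite{girish} to separate rounds of quantum queries. The proof of Theorem \ref{thm:main}, in Section \ref{sec:main}, uses resampling rather than the Fourier growth estimates of \cite{girish}.

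We complement Theorem \ref{thm:main} in two directions, by bounding how large a separation can be and how deep it can occur.

\begin{theorem}[Limits of the separation: two hidden layers]\label{thm:two}
For every $1$-Lipschitz $f:\R^n\to\R$ and $\epsilon\in(0,1/2)$ there is a network $F$ of depth two with $\Lt{F-f}\le\epsilon$ and
\[
B(F)\le C\,n^{1/4}\epsilon^{-3/2}\log(n/\epsilon),
\]
where $C$ is an absolute constant.
\end{theorem}

Thus, from depth two onwards, no superpolynomial separation like that of Theorem \ref{thm:prior} exists in our setting. For every fixed $k\ge2$ and sufficiently small fixed accuracy, the worst-case cost of approximating a network of depth $k+1$ and cost one by a network of depth $k$ is $n^{\Theta(1)}$.

\begin{theorem}[Limits of the separation: logarithmic depth]\label{thm:log}
For $f$ and $\epsilon$ as in Theorem \ref{thm:two} and every integer $\ell\ge4$, there is a network $F$ of depth at most $C\ell\log(n/\epsilon)$ with $\Lt{F-f}\le\epsilon$ and
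\[
B(F)\le C\,(n/\epsilon)^{C/\ell}\,\epsilon^{-1}\sqrt{\log(1/\epsilon)},
\]
where $C$ is an absolute constant.
\end{theorem}

At fixed accuracy, polynomial lower bounds therefore cease once $k/\log n\to\infty$, and depth $O(\log^2n)$ achieves a cost independent of the dimension. Theorems \ref{thm:two} and \ref{thm:log} make no claim about width.

\section{Approximation power of spectrally bounded networks}

The lower bound follows the gradient of a network with respect to $Y$ through its layers. We show that resampling one column of $Z_j$ switches few neurons, and that as a result the gradients in layer $r$ are spread evenly over the columns of $Y_j$ whenever $j\ge r$. A network thus advances along \eqref{eq:target} by at most one step per layer.

Call a network \emph{normalized} if every $\|W_r\|\le1$. Let $G_r(x)$ be the diagonal matrix with entries $\one\{h_{r,a}(x)>0\}$, where $a$ indexes the neurons of layer $r$. Let $J_1$ be the restriction of $W_1$ to the coordinates of $Y$, and put $J_{r+1}=W_{r+1}G_rJ_r$. For fixed $Z_1,\dots,Z_{k+1}$, the matrix $J_r$ is the Jacobian of $h_r$ for almost every $Y$. We regard its row $J_{r,a}$ as an element of $\R^{m\times m}$. In a normalized network $h_r$ is $1$-Lipschitz, $\|J_r\|\le1$ and $|J_r|^2\le m^2$.

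The following lemma says that little of the gradient is carried by neurons close to their kink. It rests on the boundedness of $\sigma$ on Sobolev spaces of order below $3/2$, which is due to Bourdaud and Meyer \cite{bourdaud}.

\begin{lemma}[Neurons near the kink]\label{lem:kink}
For each $\beta\in(0,1)$ there is $C_\beta\ge1$ such that, for every normalized network, every layer $r$ and every $\tau>0$,
\[
\E\sum_a|J_{r,a}|^2\,\one\{|h_{r,a}|\le\tau|J_{r,a}|\}\le C_\beta^{\,r}\,\tau^\beta m^2 .
\]
\end{lemma}
\textit{A self-contained proof is given in the appendix.}

We also use two elementary estimates. First, let $\Delta_q(x,x')$ be the coordinate projection onto the neurons on which $G_q(x)$ and $G_q(x')$ differ. We have
\[
J_{r+1}(x)-J_{r+1}(x')=W_{r+1}G_r(x)\big(J_r(x)-J_r(x')\big)+W_{r+1}\big(G_r(x)-G_r(x')\big)J_r(x').
\]
By induction, for a normalized network and any matrix or vector $U$,
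\begin{equation}\label{eq:tele}
\big|\big(J_r(x)-J_r(x')\big)U\big|\le\sum_{q<r}|\Delta_q(x,x')J_q(x')U| .
\end{equation}

Second, set $K=2\sqrt{\log(2m)}$. If $s$ is a uniform sign vector independent of the vector $v$, then Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\E\big(|\langle v,s\rangle|-K|v|\big)_+^2\le\E|v|^2\int_0^\infty4t\,e^{-(K+t)^2/2}\,dt\le m^{-2}\,\E|v|^2 .
\end{equation}
Apply this to each row of a random matrix $M$ independent of $s$. For any random coordinate projection $\Delta$, \emph{which may depend on $s$}, we obtain
\begin{equation}\label{eq:sign}
\Lt{\Delta Ms}\le K\Lt{\Delta M}+m^{-1}\Lt{M}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}, Polynomial separation of adjacent depths}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
We multiply by a sign using
\[
\mu(y,t)=\tfrac12\big(|y+t|-|y-t|\big)=\sgn(yt)\min\{|y|,|t|\},
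\]
which is $1$-Lipschitz on $\R^2$ and odd in $t$. Applying $\mu$ entrywise, define
\[
\hat Y_0=Y,\qquad \hat Y_j=\big(H\mu(\hat Y_{j-1},LZ_j)\big)^\top,\qquad f=m^{-1/2}\sum_{p=1}^m\mu\big((\hat Y_k)_{p1},L(Z_{k+1})_{p1}\big).
\]
This is a $1$-Lipschitz function of $(Y,LZ_1,\dots,LZ_{k+1})$, hence $L$-Lipschitz in $x$.

Each of the $k+1$ steps takes one hidden layer. Rotate each pair $(y,t)$ to $(y+t,y-t)/\sqrt2$, leaving the unused $LZ_i$ unchanged. Map each coordinate $v$ to $(v,-v)$, apply $\sigma$, and form $|v|$ or $v$ as $\sigma(v)\pm\sigma(-v)$. These last two linear maps have norm $\sqrt2$ each, and the step is completed by a linear contraction. Including the initial scaling, the cost is at most $2^{k+1}L$ and the width at most $2n$.

For independent standard normal $y,z$ we have
\[
\E\big(\mu(y,Lz)-y\sgn z\big)^2\le\E\,y^2\one\{L|z|<|y|\}\le 2/L .
\]
Let $\epsilon_j$ be the largest $L^2$ norm of an entry of $\hat Y_j-Y_j$. Each entry of $\mu(\hat Y_{j-1},LZ_j)-S_j\circ Y_{j-1}$ has $L^2$ norm at most $\epsilon_{j-1}+\sqrt{2/L}$. Given $Y,Z_1,\dots,Z_{j-1}$, these entries are independent and centred, so they are orthogonal in $L^2$. The rows of $H$ are unit vectors, and hence $\epsilon_j\le\epsilon_{j-1}+\sqrt{2/L}$. The same argument for the last step gives $\Lt{f-g}\le(k+1)\sqrt{2/L}=\epsilon$.
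\end{proof}

For the lower bound, fix $\beta\in(0,1)$ and a normalized network of depth $k$. Let $x^{j,c}$ be obtained from $x$ by replacing column $c$ of $Z_j$ with an independent copy, and write $\Delta_r^{j,c}=\Delta_r(x,x^{j,c})$. If neuron $a$ switches between $x$ and $x'=x^{j,c}$, then $|h_{r,a}(x)|\le|h_{r,a}(x)-h_{r,a}(x')|$. So either $|h_{r,a}(x)|\le\tau|J_{r,a}(x)|$, or $|J_{r,a}(x)|\le\tau^{-1}|h_{r,a}(x)-h_{r,a}(x')|$. Since $\E|x-x'|^2=2m$, Lemma \ref{lem:kink} yields
\[
\Lt{\Delta_r^{j,c}J_r(x)}^2\le C_\beta^k\tau^\beta m^2+2m\tau^{-2}\qquad(r\le k).
\]
Taking $\tau=m^{-1/(2+\beta)}$ gives
\begin{equation}\label{eq:flip}
\Lt{\Delta_r^{j,c}J_r(x)}\le\phi\,m,\qquad \phi:=(C_\beta^k+2)^{1/2}\,m^{-\beta/(4+2\beta)} .
\end{equation}

Let $O_j$ be the orthogonal map $Y\mapsto Y_j$, and let $V_r^{j,c}(x)$ be the matrix whose row $a$ is column $c$ of $O_jJ_{r,a}$. Then $V_r^{j,c}=J_rU$ for an isometry $U:\R^m\to\R^{m\times m}$ which, for given $j$ and $c$, depends only on $Z_1,\dots,Z_j$. In particular $|V_r^{j,c}|\le\sqrt m$. For $0\le j\le k$ define
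\[
\alpha_r^{j,c}=m^{-1/2}\Lt{\Delta_r^{j+1,c}\,V_r^{j,c}(x)},\qquad
\alpha_r^j=\Big(\frac1m\sum_{c=1}^m(\alpha_r^{j,c})^2\Big)^{1/2}.
\]
Thus $\alpha_r^{j,c}$ measures how much of the gradient along column $c$ of $Y_j$ is switched by the signs that are to multiply that column. Since $x$ and $x^{j+1,c}$ are exchangeable, $\alpha_r^{j,c}$ is unchanged if $V_r^{j,c}$ is evaluated at $x^{j+1,c}$.

Random signs followed by $H$ flatten any fixed vector \cite{ailon}. The next lemma applies this to gradients, which themselves depend on the signs.

\begin{lemma}[One step per layer]\label{lem:step}
Let $1\le r,j\le k$ and $\delta=\sum_{q<r}\alpha_q^{j-1}$. Then
\begin{align}
\alpha_r^j&\le\delta+2K\phi+1/m,\label{eq:avg}\\
\alpha_r^{j,c}&\le2K\delta+K\phi+k/m\qquad\text{for every }c.\label{eq:col}
\end{align}
\end{lemma}

\begin{proof}
For $1\le p\le m$ put $M_p=V_r^{j-1,p}(x)$ and $M_p'=V_r^{j-1,p}(x^{j,p})$, and let $s_p$ be column $p$ of $S_j$. The vector $s_p$ is independent of $x^{j,p}$, and $O_{j-1}$ is the same at $x$ and $x^{j,p}$. By \eqref{eq:tele} and Minkowski's inequality,
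\begin{equation}\label{eq:diff}
\Big(\sum_p\Lt{M_p-M_p'}^2\Big)^{1/2}\le\sum_{q<r}\Big(\sum_pm\,(\alpha_q^{j-1,p})^2\Big)^{1/2}=m\delta .
\end{equation}
Write $M_{p,a}$ and $M'_{p,a}$ for the rows of these matrices, and set $w^{a,p}=H(s_p\circ M_{p,a})\in\R^m$. By \eqref{eq:target}, the $(a,p)$ entry of $V_r^{j,c}(x)$ is $w^{a,p}_c$. Moreover $\sum_p|w^{a,p}|^2=|J_{r,a}(x)|^2$.

To prove \eqref{eq:avg}, fix $a,p$ and let $w=w^{a,p}$, $w'=H(s_p\circ M'_{p,a})$ and $t_c=(|w'_c|-K|w'|/\sqrt m)_+$. We claim that $w=u+v$ with
\[
\max_c|u_c|\le2K|w|/\sqrt m,\qquad |v|\le|w-w'|+|t| .
\]
If $|w'|>2|w|$, then $|w|\le|w-w'|$ and we take $u=0$. Otherwise we take $u$ to be $w'$ with its entries clipped at $\pm K|w'|/\sqrt m$. This proves the claim. Restoring the indices, \eqref{eq:flip} gives
\[
\E\sum_{a,p,c}(\Delta_r^{j+1,c})_{aa}\,(u_c^{a,p})^2\le\frac{4K^2}{m}\sum_c\Lt{\Delta_r^{j+1,c}J_r(x)}^2\le(2K\phi m)^2 .
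\]
Each $\sqrt m\,w'_c$ is the inner product of $M'_{p,a}$ with an independent uniform sign vector, and $|w'|=|M'_{p,a}|$. So \eqref{eq:hoeff} gives
\[
\E\sum_{a,p}|t^{a,p}|^2\le m^{-2}\sum_p\Lt{M'_p}^2\le1 .
\]
Together with \eqref{eq:diff}, this shows that $(\E\sum_{a,p}|v^{a,p}|^2)^{1/2}\le m\delta+1$. Therefore
\[
m\,\alpha_r^j=\Big(\E\sum_{a,p,c}(\Delta_r^{j+1,c})_{aa}(w_c^{a,p})^2\Big)^{1/2}\le2K\phi m+m\delta+1 .
\]

To prove \eqref{eq:col}, fix $c$ and write $\Delta=\Delta_r^{j+1,c}$. Column $p$ of $V_r^{j,c}(x)$ is $m^{-1/2}M_p\tilde s_p$, where $\tilde s_p=\sqrt m\,(H^\top e_c)\circ s_p$ is a uniform sign vector independent of $x^{j,p}$. By \eqref{eq:tele} and then \eqref{eq:sign},
\begin{align*}
\Lt{\Delta M_p\tilde s_p}
&\le\Lt{\Delta M'_p\tilde s_p}+\sum_{q<r}\Lt{\Delta_q^{j,p}\,V_q^{j-1,p}(x^{j,p})\,\tilde s_p}\\
&\le K\Lt{\Delta M_p}+K\Lt{M_p-M_p'}+K\sqrt m\sum_{q<r}\alpha_q^{j-1,p}+r\,m^{-1/2}.
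\end{align*}
Take the Euclidean norm over $p$. The left side becomes $m\,\alpha_r^{j,c}$. By \eqref{eq:flip} and \eqref{eq:diff}, the four terms on the right contribute at most $K\phi m$, $Km\delta$, $Km\delta$ and $r$.
\end{proof}

We iterate \eqref{eq:avg} and use \eqref{eq:col} only at the end, which avoids losing a factor $K$ in every layer.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
If $B(F)=0$, then $F$ is constant and $\E[Fg]=0$. Otherwise, by the positive homogeneity of $\sigma$, we may divide by $B(F)$ and assume that $F$ is normalized. Below, $C$ denotes constants depending only on $\beta$.

Induction on $r$ in \eqref{eq:avg} gives $\alpha_r^j\le2^{r-1}(2K\phi+1/m)$ whenever $1\le r\le j\le k$. Since $K\ge1$ and $\phi\ge1/m$, inequality \eqref{eq:col} with $j=k$ then gives
\begin{equation}\label{eq:last}
\alpha_r^{k,1}\le C^kK^2\phi\qquad\text{for all }r\le k .
\end{equation}

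Let $s=S_{k+1}e_1$ and $x'=x^{k+1,1}$. Gaussian integration by parts in $Y$ gives
\[
\E[Fg]=m^{-1/2}\,\E\big[V_{k+1}^{k,1}(x)\,s\big].
\]
As $s$ is independent of $x'$, we have $\E[V_{k+1}^{k,1}(x')s]=0$. Subtracting this and using \eqref{eq:tele}, \eqref{eq:sign} and \eqref{eq:last},
\[
|\E[Fg]|\le m^{-1/2}\sum_{r\le k}\Lt{\Delta_r^{k+1,1}V_r^{k,1}(x')\,s}\le\sum_{r\le k}\big(K\alpha_r^{k,1}+1/m\big)\le C^kK^3\phi .
\]
Since $\gamma<1/12$, we can choose $\beta<1$ with $\beta/(4+2\beta)>2\gamma$. Then $K^3\phi\le C^km^{-2\gamma}$, and $m^2=n/(k+2)$ gives (ii).

For the final assertion, $\Lt{F-f}\le1/2$ implies $\Lt{F-g}\le3/4$, and hence $\E[Fg]\ge1/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}, Limits of the separation: two hidden layers}

It is convenient to build \emph{generalized networks}. Their hidden layers are spaces $L^2(\nu)$ for finite measures $\nu$ on countably generated $\sigma$-algebras, their weights are bounded operators, and their outputs lie in a separable Hilbert space. Each neuron applies either $\sigma$ or the identity. Depth and cost are defined as in \eqref{eq:net}.

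\begin{lemma}[Passing to finite width]\label{lem:finite}
A scalar generalized network is an $L^2$ limit of ordinary networks of the same depth and no larger cost.
\end{lemma}

\begin{proof}
First replace each identity neuron $v$ by $\sigma(v+M)-M$, which changes only biases, and let $M\to\infty$. Next, for fixed $M$, apply to each pre-activation the conditional expectation onto a finite partition, and refine the partitions so that they generate the $\sigma$-algebras. Conditional expectations are contractions, so the cost does not increase. In both limits the layers converge successively for every $x$, and the outputs are bounded by a fixed multiple of $1+|x|$. They therefore converge in $L^2$. Finally, identifying a step function having values $v_i$ on cells $P_i$ with the vector $(\nu(P_i)^{1/2}v_i)_i$ is an isometry that commutes with $\sigma$.
\end{proof}

\begin{remark}\label{rem:act}
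Let $\varphi$ be an activation whose second derivative is a finite signed measure with finite second moment, such as leaky ReLU, $|\cdot|$, tanh, sigmoid, softplus or GELU. Then $\varphi(t)=c_0+c_1t+\int\sigma(t-b)\,\varphi''(db)$. A $\varphi$-network of depth $k$ and cost $B$ is thus a generalized network of depth $k$ and cost at most $C_\varphi^kB$. By Lemma \ref{lem:finite}, Theorem \ref{thm:main}(ii) holds for $\varphi$-networks with $C=C(\gamma,\varphi)$.
\end{remark}

From now on $C$ denotes absolute constants, and we identify $\mathbb C$ with $\R^2$. Both remaining theorems reduce to computing the random Fourier features of \cite{rahimi}. For $w$ standard Gaussian in $\R^n$ and a finite set $\Lambda\subset[1/\epsilon,\infty)$, define the unit vectors
\[
\Phi_\lambda(x)=\big(w\mapsto e^{i\lambda\langle w,x\rangle}\big)\in L^2\big(N(0,I);\R^2\big),\qquad
\Phi(x)=(\#\Lambda)^{-1/2}\bigoplus_{\lambda\in\Lambda}\Phi_\lambda(x).
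\]
The reduction uses the ability of one wide layer to measure Euclidean length at constant cost; a related effect underlies the lower bound of \cite{vss}.

\begin{lemma}[Reduction to Fourier features]\label{lem:features}
Let $\epsilon\in(0,1/2)$, and let $\Psi$ be a generalized network of depth $k$ and cost $B$ with $\Lt{\Psi-\Phi}\le\epsilon^2$. Then every $1$-Lipschitz $f$ is within $C\epsilon$ in $L^2$ of a network of depth $k+1$ and cost at most $CB\sqrt{\log(1/\epsilon)}$.
\end{lemma}

\begin{proof}
By Gaussian concentration, clipping $f$ at distance $C\sqrt{\log(1/\epsilon)}$ from its mean changes it by at most $\epsilon$ in $L^2$. Absorbing a constant into the output bias, we may assume that $0\le f\le R$ with $R=C\sqrt{\log(1/\epsilon)}$.

For $\lambda\in\Lambda$ let $\rho=2\lambda/\sqrt{1+4\lambda^2}$, so that $1-\rho\le\epsilon^2/4$. Let $\psi_\lambda(x)\in L^2(\R^n)$ be the square root of the density of $N(\rho x,(1-\rho^2)I)$. Gaussian integration gives
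\[
\langle\psi_\lambda(x),\psi_\lambda(x')\rangle=e^{-\lambda^2|x-x'|^2/2}=\langle\Phi_\lambda(x),\Phi_\lambda(x')\rangle .
\]
Hence one linear contraction sends $\Phi_\lambda(x)$ to $\psi_\lambda(x)$ for all $x$. Follow it by multiplication by $f$, and take the direct sum over $\lambda$. This gives an operator $A$ with $\|A\|\le R$ and
\[
|A\Phi(x)|^2=\E[f(\tilde x)^2\mid x],
\]
where $\lambda$ is uniform in $\Lambda$ and $\tilde x\sim N(\rho x,(1-\rho^2)I)$. Let $f_j$ be the Hermite component of $f$ of degree $j$. Since $f\ge0$, the reverse triangle inequality gives
\[
\E\big(|A\Phi(x)|-f(x)\big)^2\le\E\big(f(\tilde x)-f(x)\big)^2=2\,\E_\lambda\sum_j(1-\rho^j)\Lt{f_j}^2\le\epsilon^2\,\E|\nabla f|^2\le\epsilon^2 .
\]
So $|A\Psi|$ is within $\epsilon+R\epsilon^2\le C\epsilon$ of $f$.

Finally, let $v\mapsto\xi(v)$ be a linear isometry from the target space of $A$ onto a space of centred Gaussian variables. Then $|v|=\sqrt{2\pi}\,\E\,\sigma(\xi(v))$, which is one generalized layer of cost $\sqrt{2\pi}$. Lemma \ref{lem:finite} completes the proof.
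\end{proof}

For independent $w$ and $x$ we have $\E\exp(\langle w,x\rangle/(2\sqrt n))=(1-\frac1{4n})^{-n/2}\le2$. We can therefore fix $T=C\sqrt n\log(n/\epsilon)\ge2\pi$ such that
\begin{equation}\label{eq:tail}
\E\big(|\langle w,x\rangle|-T\big)_+^2\le\epsilon^6/16 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\Lambda=(\pi/T)\mathbb Z\cap[1/\epsilon,2/\epsilon]$, so that $\#\Lambda\ge T/(2\pi\epsilon)$. For $\lambda\in\Lambda$ define
\[
P_\lambda(t)=e^{-i\lambda T}\big(1+i\lambda\,\sigma(t+T)\big)-\lambda^2\int_{-T}^T\sigma(t-b)\,e^{i\lambda b}\,db .
\]
By Taylor's formula $P_\lambda(t)=e^{i\lambda t}$ for $|t|\le T$, and $P_\lambda$ is $\lambda$-Lipschitz on $\R$. Hence $|P_\lambda(t)-e^{i\lambda t}|\le2\lambda(|t|-T)_+$. Define $\Psi$ in the same way as $\Phi$, with $P_\lambda(t)$ in place of $e^{i\lambda t}$. By \eqref{eq:tail}, $\Lt{\Psi-\Phi}\le\epsilon^2$.

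The map $\Psi$ is a generalized network of depth one. Its neurons are $\sigma(\langle w,x\rangle+T)$ and $\sigma(\langle w,x\rangle-b)$, with $w$ Gaussian and $b$ uniform in $[-T,T]$, so its first weight has norm $\sqrt2$. The functions $e^{i\lambda b}$, $\lambda\in\Lambda$, are orthonormal for the uniform probability measure. By Bessel's inequality, the second weight has norm at most
\[
2/\epsilon+(\#\Lambda)^{-1/2}(2/\epsilon)^2\,2T\le CT^{1/2}\epsilon^{-3/2}.
\]
The theorem follows from Lemma \ref{lem:features} after dividing $\epsilon$ by a constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:log}, Limits of the separation: logarithmic depth}

With more layers, the argument of the cosine can first be folded into a single period. The usual formula $|t|=\sigma(t)+\sigma(-t)$ costs a factor of two per fold, which is too much. We instead alternate small rotations with projections, as in the quantum Zeno scheme of \cite{kwiat}.

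\begin{lemma}[Folding at low cost]\label{lem:fold}
For $\ell\ge4$, a generalized network of depth $\ell+1$ and cost at most $e^{C/\ell}$ computes $|t|$.
\end{lemma}

\begin{proof}
Let $\theta=\pi/\ell$ and $\kappa=\cos^\ell\theta\ge e^{-C/\ell}$. The first layer computes
\[
t'=\sqrt\kappa\,(\sqrt\kappa\,t)-\sqrt{1-\kappa}\;\sigma(-\sqrt{1-\kappa}\,t),
\]
which equals $\kappa t$ for $t\ge0$ and $t$ for $t<0$. Starting from $(0,t')$, apply $\ell$ times the layer
\[
(u,v)\mapsto\big(\sigma(u\cos\theta+v\sin\theta),\,-u\sin\theta+v\cos\theta\big).
\]
If $t'\ge0$, the state after $i$ steps is $t'(\sin i\theta,\cos i\theta)$. If $t'<0$, it is $(0,t'\cos^i\theta)$. In both cases the final value of $v$ is $-\kappa|t|$. All weights so far have norm at most one, and we finish by multiplying by $-1/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Take $\Lambda=\{\lambda\}$ with $\lambda=1/\epsilon$, and an integer $q\le C\log(n/\epsilon)$ with $2^q\pi\ge\lambda T+\pi/2$. Define $t_0=|t|$ and $t_i=|t_{i-1}-2^{q-i}\pi|$ for $1\le i<q$. If $|t|\le2^q\pi$, then $t_{q-1}\in[0,2\pi]$ and $\cos t_{q-1}=\cos t$. Therefore
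\[
Q(t)=1-\int_0^{2\pi}\sigma(t_{q-1}-b)\cos b\,db
\]
equals $\cos t$ for $|t|\le2^q\pi$, and it is $1$-Lipschitz on $\R$. By Lemma \ref{lem:fold}, $Q$ is a generalized network of depth $q(\ell+1)+1$ and cost at most $2\pi e^{Cq/\ell}$.

Let $\Psi(x)$ be the function $w\mapsto\big(Q(\lambda\langle w,x\rangle),Q(\lambda\langle w,x\rangle-\pi/2)\big)$. By \eqref{eq:tail}, $\Lt{\Psi-\Phi}\le\epsilon^2$. Running copies of $Q$ in parallel does not change any operator norm, and the input map has norm $\sqrt2\lambda$. So $\Psi$ has cost at most $C\epsilon^{-1}e^{Cq/\ell}$. We again apply Lemma \ref{lem:features} and divide $\epsilon$ by a constant.
\end{proof}

\section{Conclusions}

Under Gaussian inputs, unlimited width does not make up for the loss of a single layer unless the product of spectral norms grows by a power of the dimension. This holds at every depth up to $c\log n$. For Lipschitz targets the loss is at most polynomial from depth two onwards, and it is subpolynomial beyond logarithmic depth.

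Two questions remain open: 1) the exact exponent of the separation, which our results place between $1/12$ and $1/4$, and 2) whether a similar hierarchy holds for the sum of squared parameters used in \cite{parkinson}, which is not small for the networks of Theorem \ref{thm:main}(i).

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:kink}]
The claim is trivial for $\tau>1$, so let $\tau\le1$. Constants $C$ depend only on $\beta$. For a scalar or vector function $v$ on the circle $\R/2\pi\mathbb Z$, with arc distance $d$, put
\[
[v]^2=\iint\frac{|v(\theta)-v(\theta')|^2}{d(\theta,\theta')^{1+\beta}}\,d\theta\,d\theta' .
\]
Let $u$ be a Lipschitz, piecewise smooth scalar function on the circle. Let $D(\theta)$ be the distance from $\theta$ to the zero set of $u$, with $D=\infty$ if that set is empty. Recall that $u'=0$ almost everywhere on the zero set. We first prove the fractional Hardy inequality
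\begin{equation}\label{eq:hardy}
\int_{\{u\ne0\}}(u')^2D^{-\beta}\le C[u']^2 .\tag{A.1}
\end{equation}
We may assume that $u$ has a zero. Parametrize a component $I$ of $\{u\neq0\}$ as $(0,l)$, so that $u(0)=u(l)=0$. Put $A(t)=u(t)/t$ and $e(t)=u'(t)-A(t)=tA'(t)$. Since $A(t)$ is the mean of $u'$ over $(0,t)$, and $d(t,s)\le t$ for $0<s<t$, Jensen's inequality gives
\[
\int_0^le^2t^{-\beta}\,dt\le\iint_{I\times I}\frac{|u'(t)-u'(s)|^2}{d(t,s)^{1+\beta}}\,ds\,dt .
\]
The function $A$ is bounded and $A(l)=0$, so integration by parts gives
\[
\int_0^lA^2t^{-\beta}\,dt=-\frac2{1-\beta}\int_0^lA\,e\,t^{-\beta}\,dt .
\]
By Cauchy--Schwarz and $u'=A+e$, it follows that $\int_0^l(u')^2t^{-\beta}\le C\int_0^le^2t^{-\beta}$. The same argument applies from the other endpoint. Since $D=\min\{t,l-t\}$ on $I$, summing over the components proves \eqref{eq:hardy}.

Next, $\sigma(u)'=u'\one\{u>0\}$ almost everywhere. Pairs of points at which this indicator agrees contribute at most $[u']^2$ to $[\sigma(u)']^2$. If $u(\theta)>0\ge u(\theta')$, then $d(\theta,\theta')\ge D(\theta)$. Hence
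\begin{equation}\label{eq:bm}
[\sigma(u)']^2\le[u']^2+\frac4\beta\int_{\{u>0\}}(u')^2D^{-\beta}\le C[u']^2 .\tag{A.2}
\end{equation}

We also claim that
\begin{equation}\label{eq:near}
\int(u')^2\,\one\{|u|\le\tau|u'|\}\le C\tau^\beta[u']^2 .\tag{A.3}
\end{equation}
The points with $D\le2\tau$ are covered by \eqref{eq:hardy}. Consider a point $\theta$ with $D(\theta)>2\tau$ and $|u(\theta)|\le\tau|u'(\theta)|$. Changing the sign of $u$ and the orientation if necessary, assume that $u(\theta)>0>u'(\theta)$. As $u(\theta+2\tau)>0$, the mean of $u'$ over $[\theta,\theta+2\tau]$ is at least $-u(\theta)/(2\tau)\ge u'(\theta)/2$. By Jensen's inequality,
\[
\frac{u'(\theta)^2}4\le\frac1{2\tau}\int_0^{2\tau}|u'(\theta+s)-u'(\theta)|^2\,ds\le(2\tau)^\beta\int\frac{|u'(\theta')-u'(\theta)|^2}{d(\theta,\theta')^{1+\beta}}\,d\theta' .
\]
Integrating over these points proves \eqref{eq:near}.

Now fix $Z_1,\dots,Z_{k+1}$, let $\tilde Y$ be an independent copy of $Y$, and set
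\[
Y(\theta)=Y\cos\theta+\tilde Y\sin\theta,\qquad u_r(\theta)=h_r(Y(\theta),Z_1,\dots,Z_{k+1}).
\]
We have $\E|Y'(\theta)-Y'(\theta')|^2\le d(\theta,\theta')^2m^2$, so $\E[u_1']^2\le Cm^2$. The squared seminorm is additive over coordinates and does not increase under linear contractions. Thus \eqref{eq:bm} gives $\E[u_r']^2\le C^rm^2$, whatever the widths and biases. By \eqref{eq:near},
\[
\int\E\sum_a(u_{r,a}')^2\,\one\{|u_{r,a}|\le\tau|u_{r,a}'|\}\,d\theta\le C^{r+1}\tau^\beta m^2 .
\]
For each $\theta$, the matrices $Y(\theta)$ and $Y'(\theta)$ are independent standard Gaussians. Given $Y(\theta)$, the derivative $u'_{r,a}(\theta)=\langle J_{r,a},Y'(\theta)\rangle$ is centred normal with variance $|J_{r,a}|^2$, so its absolute value is at least $|J_{r,a}|$ with probability greater than $1/4$. The integrand is therefore at least
\[
\frac14\,\E\sum_a|J_{r,a}|^2\,\one\{|h_{r,a}|\le\tau|J_{r,a}|\}.
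\]
Averaging over $Z_1,\dots,Z_{k+1}$ proves the lemma.
\end{proof}

\end{document}
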